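# Hybrid viscosity methods with persistent errors: sharp bounds for almost nonexpansive mappings and systems of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a mapping $S$ *$\varepsilon$-nonexpansive* if $\|Sx-Sy\|\le\|x-y\|+\varepsilon$. Let $X$ be a $q$-uniformly smooth Banach space, $1<q\le2$, and let $S:X\to X$ be $\varepsilon$-nonexpansive with an invariant convex set of diameter at most $D$. We construct a hybrid viscosity method that uses $N$ values of $S$ and returns a point with $\|x-Sx\|\le K(D/N+\varepsilon(\log N)^{1/q})$. For $q=2$ it applies to general systems of variational inequalities on bounded sunny nonexpansive retracts, with operators that are only approximately inverse-strongly accretive or are evaluated inexactly.

For large $D/\varepsilon$, the worst-case minimal displacement of such mappings in $L_p[0,1]$, $1<p<\infty$, has exact order $\varepsilon(\log(D/\varepsilon))^{1/\min\{p,2\}}$. For self-mappings of convex sets in arbitrary Banach spaces, the exact order is $\varepsilon\log(D/\varepsilon)$.

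For nonexpansive self-mappings whose values are known up to an error $\delta$, we exhibit a convex set on which no algorithm with a fixed finite number of evaluations guarantees a residual of smaller order than $\delta\log(D/\delta)$. On bounded closed convex subsets of superreflexive spaces, any residual above $2\delta$ can be guaranteed, although our bound on the number of evaluations is then exponential.

**MSC:** 47H09; 47H10; 47J20; 47J25; 46B20

**Keywords:** general system of variational inequalities; hybrid viscosity method; almost nonexpansive mapping; minimal displacement; inexact evaluation; uniform smoothness

## 1 Introduction

Throughout, $X$ is a real Banach space with dual $X^*$, and all convex sets are nonempty. The modulus of smoothness of $X$ is

$$\rho(\tau)=\sup\Big\{\tfrac12\big(\|x+y\|+\|x-y\|\big)-1:\ \|x\|=1,\ \|y\|\le\tau\Big\}.$$

The space is *uniformly smooth* if $\rho(\tau)=o(\tau)$, and *$q$-uniformly smooth*, for $1<q\le 2$, if $\rho(\tau)\le c\tau^q$. For $1<p<\infty$, the spaces $\ell_p$ and $L_p$ are $\min\{p,2\}$-uniformly smooth. In a smooth space, $J_qx$ denotes the functional with $\langle x,J_qx\rangle=\|x\|^q$ and $\|J_qx\|=\|x\|^{q-1}$, and $J=J_2$. A space is *superreflexive* if it has an equivalent uniformly convex norm.

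**Definition 1.1** Let $C\subset X$ be convex and let $\varepsilon,\eta\ge0$.

(i) A mapping $S:C\to X$ is *$\varepsilon$-nonexpansive* if
$$\|Sx-Sy\|\le\|x-y\|+\varepsilon,\quad\forall x,y\in C.$$
Its *residual* at $x$ is $\|x-Sx\|$. The infimum of the residuals is its *minimal displacement*.

(ii) For smooth $X$ and $\alpha>0$, a mapping $B:C\to X$ is *$\alpha$-inverse-strongly accretive with defect $\eta$* if
$$\langle Bx-By,J(x-y)\rangle\ge\alpha\|Bx-By\|^2-\eta\|x-y\|,\quad\forall x,y\in C.$$

Given $B_1,B_2:C\to X$ and $\mu_1,\mu_2>0$, the general system of variational inequalities (GSVI) asks for $(x^*,y^*)\in C\times C$ with

$$\begin{cases}\langle\mu_1B_1y^*+x^*-y^*,J(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle\mu_2B_2x^*+y^*-x^*,J(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$

It was studied by Ceng *et al.* [1] in Hilbert spaces and by Yao *et al.* [2] in Banach spaces. Suppose that $\Pi_C$ is a sunny nonexpansive retraction of $X$ onto $C$, that is, a retraction with $\langle x-\Pi_Cx,J(y-\Pi_Cx)\rangle\le0$ for all $x\in X$ and $y\in C$. This inequality turns (1.1) into a fixed point problem.

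**Lemma 1.1** (See [2, 3]) *The pair $(x^*,y^*)$ solves* (1.1) *exactly when $y^*=\Pi_C(x^*-\mu_2B_2x^*)$ and $x^*$ is a fixed point of*
$$G=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2).\tag{1.2}$$

Latif *et al.* [3] proved strong convergence of hybrid viscosity methods for (1.1) in 2-uniformly smooth spaces. Their methods apply a viscosity step with parameter $t$ to a perturbation of $G$ of size $o(t)$. This raises the question of what can be achieved when the perturbation persists, either because $G$ is computed with fixed precision or because the accretivity assumptions hold only approximately. In both cases the available mapping is $\varepsilon$-nonexpansive.

On a compact convex set, an $\varepsilon$-nonexpansive self-mapping has minimal displacement at most $\varepsilon$, by a theorem of Klee [4]. On a general convex set of diameter $D$, a viscosity step produces a rough contraction in the sense of Phu and Truong [5]. Iterating it gives a residual $O(tD+\varepsilon/t)$, which is at best $O(\sqrt{\varepsilon D})$. The closest result known to us is that of Lee [6]. For a nonexpansive mapping on a normed space, evaluated with errors at most $\delta$, the dual Halpern iteration has residual $O(D/N+\delta\log N)$ after $N$ steps.

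In this paper we determine how this logarithm depends on the geometry of the space.

1. In a $q$-uniformly smooth space, $\log N$ can be replaced by $(\log N)^{1/q}$. This holds for every $\varepsilon$-nonexpansive mapping of the whole space with a bounded invariant convex set (Theorem 4.2), and hence for (1.1) when $q=2$ and $C$ is bounded (Corollary 4.1).
2. For this class of mappings, the exponent is optimal in $L_p[0,1]$ for every $1<p<\infty$, because points with smaller residual need not exist (Theorem 5.1). In particular, the exact order in infinite-dimensional Hilbert space is $\varepsilon\sqrt{\log(D/\varepsilon)}$.
3. For self-mappings of convex sets in arbitrary Banach spaces, the full logarithm is necessary. This remains true for every algorithm when the mapping is nonexpansive and only its evaluation is inexact (Theorem 5.2).
4. The last phenomenon cannot occur in a superreflexive space if enough evaluations are allowed (Theorem 4.3).

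Our method increases the viscosity parameter geometrically, an idea that comes from Allen-Zhu's recursive regularization [7]. The new ingredient is a hybrid term, chosen by feedback in $X^*$, which makes the errors of different stages add like martingale differences. The summation by parts behind it was suggested by Gordin's martingale approximation [8]. The lower bounds use the Lipschitz retractions of Benyamini and Sternfeld [9] and iterated transport distances. Related recursive transport distances were used for exact Mann iterations by Bravo and Cominetti [10].

## 2 Preliminaries

We collect three known facts. Write $\phi(x)=\|x\|^q/q$.

**Lemma 2.1** (See [11]) *If $X$ is $q$-uniformly smooth, there is $L\ge1$ such that, for all $x,y\in X$,*
$$\phi(x)+\langle y,J_qx\rangle\le\phi(x+y)\le\phi(x)+\langle y,J_qx\rangle+L\|y\|^q,\tag{2.1}$$
$$\|J_qx-J_qy\|\le L\|x-y\|^{q-1}.\tag{2.2}$$

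Inequality (2.2) follows from (2.1) after enlarging $L$. Indeed, (2.1) gives $\langle h,J_qy-J_qx\rangle\le L\|y-x+h\|^q$, and one takes $\|h\|=\|x-y\|$. When $q=2$, we denote by $\kappa$ a constant such that
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2\kappa^2\|y\|^2.\tag{2.3}$$

**Lemma 2.2** (See [11, 12]) *Every uniformly smooth space is superreflexive. If $|\cdot|$ is a uniformly convex norm, then its dual norm is uniformly smooth. Moreover, for all $r,\zeta>0$ there is $c>0$ such that*
$$\Big|\frac{y+y'}2\Big|^2\le\frac{|y|^2+|y'|^2}2-c\quad\text{whenever }|y|,|y'|\le r,\ |y-y'|\ge\zeta.$$

**Lemma 2.3** (See [9]) *The unit sphere of an infinite-dimensional normed space $Y$ is a Lipschitz retract of its closed unit ball. Consequently, there is a Lipschitz mapping $R:Y\to Y$ with $\|Ry\|=1$ for $\|y\|\le1$ and $Ry=y$ for $\|y\|\ge1$.*

## 3 Implicit iterative schemes

The implicit viscosity equation for an $\varepsilon$-nonexpansive mapping need not have a solution. We solve it instead for a nearby nonexpansive mapping on a larger space. These solutions are used only in the analysis.

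Let $V\subset X$ be convex and let $S:V\to V$ be $\varepsilon$-nonexpansive. Regard $X$ as a subspace of $Z=\ell_\infty(\Gamma)$, where $\Gamma$ is the unit ball of $X^*$.

**Proposition 3.1** *There is a nonexpansive mapping $T:Z\to Z$ with $\|Tx-Sx\|\le\varepsilon$ for all $x\in V$.*

*Proof* Use McShane's formula [13]:
$$(Tz)(f)=\inf_{x\in V}\{f(Sx)+\|z-x\|\},\quad f\in\Gamma.$$
For every $y\in V$, the assumption on $S$ gives
$$f(Sy)-\varepsilon-\|z-y\|\le(Tz)(f)\le f(Sy)+\|z-y\|.$$
Hence $Tz\in Z$, and the choice $z=y$ proves the estimate. Each coordinate of $T$ is an infimum of 1-Lipschitz functions, so $T$ is nonexpansive. □

For $u\in X$ and $s\ge1$, the contraction principle provides a unique $z=z(u,s)\in Z$ with
$$z=\frac1{1+s}u+\frac s{1+s}Tz,\qquad\text{equivalently}\qquad z-Tz=\frac{u-z}s.\tag{3.1}$$

**Lemma 3.1** (i) *If $v_m\in V$ and $v_{m+1}=(u+sSv_m)/(1+s)$, then*
$$\|v_m-z(u,s)\|\le2^{-m/s}\|v_0-z(u,s)\|+s\varepsilon.$$

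(ii) *Let $0<\theta<1$, $s=\theta s'\ge1$ and $u=(1-\theta)x'+\theta u'-sw$, where $x',u',w\in X$. Put $z'=z(u',s')$, $z=z(u,s)$ and*
$$P=\frac{z'-z}s,\qquad w'=w-(1-\theta)\frac{x'-z'}s.$$
*Then $\|P\|\le\|(1-r)P+rw'\|$ for all $r\in[0,1]$.*

*Proof* For (i), iterate the inequality
$$\|v_{m+1}-z\|\le\frac s{1+s}\big(\|v_m-z\|+\varepsilon\big)$$
and use $(s/(1+s))^s\le1/2$.

For (ii), put $a=z-Tz$ and $a'=z'-Tz'$. By (3.1),
$$P+a'-a=\frac{z'+\theta(u'-z')-u}{s}=w'.$$
Since $T$ is nonexpansive, $\|z'-z\|\le\|z'-z+t(a'-a)\|$ for all $t\ge0$. Take $t=rs$ and divide by $s$. □

## 4 Explicit iterative schemes

Let $\varepsilon>0$, and let $C\subset V$ be convex with $S(C)\subset C$ and $\operatorname{diam}C\le D$. Fix an integer $b\ge40$, put $\theta=1/b$, and let $\ell$ be the least integer with $2^{1-\ell}\le\theta^2$.

Replacing $S$ by $x\mapsto\lambda S(x/\lambda)$ multiplies $\varepsilon$, $D$ and all residuals by $\lambda$. In the algorithm and its analysis, we therefore use the normalization
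$$\varepsilon=\theta^2.$$
For an integer $n\ge0$, set
$$s_k=b^{n-k},\qquad\gamma=D/s_0,\qquad\gamma_k=\max\{1,2^{-k}\gamma\},\qquad0\le k\le n.$$

**Algorithm 4.1** Choose $u_0=x_{-1}\in C$. For $k=0,\dots,n$, perform the following stage. If $k\ge1$, first choose $w_k$ with $\|w_k\|\le1$ and put
$$u_k=(1-\theta)x_{k-1}+\theta u_{k-1}-s_kw_k.\tag{4.1}$$
Starting from $v_{k,0}=x_{k-1}$, compute
$$v_{k,m+1}=\frac1{1+s_k}u_k+\frac{s_k}{1+s_k}Sv_{k,m},\quad0\le m<(\ell+1)s_k,\tag{4.2}$$
and let $x_k$ be the last iterate. The output is $x_n$.

We use the algorithm either with $V=X$, or with all $w_k=0$. In the second case all iterates remain in $C$. The number of evaluations is at most $2(\ell+1)b^n$. Put
$$g_k=\frac{u_k-x_k}{s_k},\qquad p_k=\frac{x_{k-1}-x_k}{s_k}.$$
By (4.1),
$$g_k-g_{k-1}=p_k-w_k,\quad k\ge1.\tag{4.3}$$

**Lemma 4.1** *We have $\|g_0\|\le\gamma$, and*

(i) *$\|v_{k,m}-x_k\|\le4\theta^2\gamma_ks_k$ for $\ell s_k\le m\le(\ell+1)s_k$;*

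(ii) *$\|p_k\|\le\|(1-r)p_k+rw_k\|+10\theta\gamma_k$ for $k\ge1$ and $r\in[0,1]$;*

(iii) *$\|x_n-Sx_n-g_n\|\le7\theta^2\gamma_n$.*

*Proof* Stage $0$ takes place in $C$, so $\|g_0\|\le\gamma$. Let $z_k=z(u_k,s_k)$. We prove by induction that
$$\|x_{k-1}-z_k\|\le2\gamma_ks_k.\tag{4.4}$$
By Lemma 3.1(i), inequality (4.4) implies
$$\|v_{k,m}-z_k\|\le2\theta^2\gamma_ks_k,\quad m\ge\ell s_k.\tag{4.5}$$

For $k=0$, continue (4.2) indefinitely within $C$. Lemma 3.1(i) then gives $\|x_{-1}-z_0\|\le D+\theta^2s_0\le2\gamma_0s_0$.

Suppose that (4.4) holds for $k-1$. Since $\gamma_{k-1}\le2\gamma_k$, (4.5) yields
$$\|x_{k-1}-z_{k-1}\|\le4\theta\gamma_ks_k.$$
Apply Lemma 3.1(ii) with $P=(z_{k-1}-z_k)/s_k$. Here $\|w'-w_k\|\le4\theta\gamma_k$, so the case $r=1$ gives $\|P\|\le1+4\theta\gamma_k$. Therefore
$$\|x_{k-1}-z_k\|\le(1+8\theta\gamma_k)s_k\le2\gamma_ks_k,$$
which completes the induction.

Part (i) follows from (4.5). Also $\|p_k-P\|\le(4\theta+2\theta^2)\gamma_k\le5\theta\gamma_k$, so Lemma 3.1(ii) gives (ii).

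Finally, $s_n=1$, and hence $g_n-(z_n-Tz_n)=z_n-x_n$. Thus
$$\|x_n-Sx_n-g_n\|\le\theta^2+3\|x_n-z_n\|\le7\theta^2\gamma_n.\qquad\square$$

Given a budget of $N\ge2$ evaluations, we take the largest $n$ with $2(\ell+1)b^n\le N$. Then
$$\gamma\le2(\ell+1)b\,D/N,\qquad n+1\le3\log N.\tag{4.6}$$
If no such $n$ exists, we return $x_{-1}$, whose residual is at most $D\le2(\ell+1)D/N$. We disregard this trivial case below.

Without the hybrid terms $w_k$, the algorithm attains the order of Lee's bound [6] for $\varepsilon$-nonexpansive mappings.

**Theorem 4.1** *Let $C$ be a convex subset of any Banach space with $\operatorname{diam}C\le D$, and let $S:C\to C$ be $\varepsilon$-nonexpansive, $\varepsilon>0$. For every $N\ge2$, Algorithm* 4.1 *with $b=40$ and $w_k=0$ uses at most $N$ evaluations and returns $x\in C$ with*
$$\|x-Sx\|\le K\big(D/N+\varepsilon\log N\big),$$
*where $K$ is an absolute constant.*

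*Proof* By (4.3) and Lemma 4.1(ii) with $r=1$,
$$\|g_n\|\le\gamma+10\theta\sum_{k=1}^n\gamma_k\le\gamma+10\theta(n+\gamma).$$
Lemma 4.1(iii) bounds the residual by $2\gamma+n+1$. Use (4.6) and $1=b^2\varepsilon$. □

We now choose the hybrid terms. Let $X$ be $q$-uniformly smooth and let $V=X$. By Lemma 2.2, there is a uniformly convex norm $|\cdot|$ with
$$\|x\|\le|x|\le\Lambda\|x\|.$$
Denote its dual norm by $|\cdot|_*$. If $X$ is uniformly convex, its own norm will do. Put
$$\beta=3L+2,\qquad\nu=4\beta\Lambda^2,\qquad\omega=(9L+20)\theta^{1-1/q}+4L\sum_{i\ge1}\theta^{i(q-1)}.$$
Fix $b\ge40$ so large that $3\nu\omega\le1$. This choice depends only on $X$ and $q$.

Let $k_0$ be the first index with $\gamma_{k_0}=1$, or $k_0=n$ if there is none. For $k_0\le j<n$ and $k_0\le k\le n$, define
$$\Psi_j(x)=\frac1{s_j}\sum_{m=\ell s_j+1}^{(\ell+1)s_j}J_q\Big(\frac{v_{j,m}-x}{s_{j+1}}\Big),\qquad h_k=\sum_{j=k_0}^{k-1}\Psi_j(x_k),\qquad e_k=J_qg_k-\nu h_k.$$
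The functional $e_k$ is known at the end of stage $k$ and requires no further values of $S$. Take $w_k=0$ for $k\le k_0$. For $k>k_0$, choose $w_k$ so that
$$|w_k|=1,\qquad\langle w_k,e_{k-1}\rangle=|e_{k-1}|_*.\tag{4.7}$$

The following is the main result.

**Theorem 4.2** *Let $X$ be $q$-uniformly smooth, $1<q\le2$. Let $S:X\to X$ be $\varepsilon$-nonexpansive, $\varepsilon>0$, and suppose that $S(C)\subset C$ for a convex set $C$ with $\operatorname{diam}C\le D$. For every $N\ge2$, Algorithm* 4.1 *with the rule* (4.7) *uses at most $N$ evaluations and returns $x\in X$ with*
$$\|x-Sx\|\le K\big(D/N+\varepsilon(\log N)^{1/q}\big).\tag{4.8}$$
*In particular, if $D\ge2\varepsilon$, then*
$$\inf_{x\in X}\|x-Sx\|\le K'\varepsilon\big(\log(D/\varepsilon)\big)^{1/q}.\tag{4.9}$$
*The constants $K$ and $K'$ depend only on $X$ and $q$.*

*Proof* For $1\le k\le k_0$ we have $\gamma_k\le2^{1-k}\gamma$ and $w_k=0$. Lemma 4.1 and (4.3) give
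$$\|g_{k_0}\|\le\gamma+20\theta\gamma\le2\gamma.\tag{4.10}$$
If $k_0=n$, the residual is at most $3\gamma+1$, and (4.8) follows.

Assume that $k_0<n$, so that $\gamma_k=1$ for $k\ge k_0$. For $k>k_0$, write $\Delta_k=g_k-g_{k-1}$. Lemma 4.1(ii) gives $\|p_k\|\le2$, and hence $\|\Delta_k\|\le3$. Summing a geometric series, we obtain
$$\|x_k-x_l\|\le4s_{k+1},\quad k_0\le k<l\le n.\tag{4.11}$$

*Step 1. Estimates for one stage.* We claim that
$$\langle w_k,J_qp_k\rangle\ge\|p_k\|^q-\omega,\quad k_0<k\le n,\tag{4.12}$$
$$\Big\|\sum_{j=k_0}^{k-1}\Psi_j(x_l)-h_k\Big\|\le\omega,\quad k_0\le k\le l\le n,\tag{4.13}$$
$$\|h_k-h_{k-1}-J_qp_k\|\le2\omega,\quad k_0<k\le n.\tag{4.14}$$

The derivative of $t^q/q$ is at most $2$ on $[0,2]$. Hence Lemma 4.1(ii) and (2.1) give
$$\phi(p_k)\le\phi\big(p_k+r(w_k-p_k)\big)+20\theta\le\phi(p_k)+r\langle w_k-p_k,J_qp_k\rangle+9Lr^q+20\theta.$$
The choice $r=\theta^{1/q}$ proves (4.12).

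Inequality (4.13) is trivial for $l=k$. For $l>k$, (2.2) and (4.11) bound its left side by
$$L\sum_{j=k_0}^{k-1}(4s_{k+1}/s_{j+1})^{q-1}\le\omega.$$

By (4.13), the functional $h_k-\Psi_{k-1}(x_k)$ is within $\omega$ of $h_{k-1}$. By Lemma 4.1(i), every argument of $J_q$ in $\Psi_{k-1}(x_k)$ is within $4\theta$ of $p_k$. Thus $\|\Psi_{k-1}(x_k)-J_qp_k\|\le L(4\theta)^{q-1}\le\omega$, and (4.14) follows.

*Step 2. Comparison of each stage with the output.* We show that
$$\sum_{k=k_0+1}^n\langle\Delta_k,h_{k-1}\rangle\le10n.\tag{4.15}$$
Fix $k_0\le j<n$ and $\ell s_j\le m<(\ell+1)s_j$. By (4.2),
$$v_{j,m+1}-Sv_{j,m}=\frac{u_j-v_{j,m+1}}{s_j}.$$
This vector is within $4\theta^2$ of $g_j$, by Lemma 4.1(i). Together with Lemma 4.1(iii), this gives
$$\|v_{j,m+1}-x_n+g_n-g_j\|\le\|Sv_{j,m}-Sx_n\|+11\theta^2\le\|v_{j,m}-x_n\|+12\theta^2.$$

Put $d_m=(v_{j,m}-x_n)/s_{j+1}$. Then $\|d_m\|\le5$, by Lemma 4.1(i) and (4.11). Divide the last inequality by $s_{j+1}\ge1$. Using the left inequality in (2.1) and the bound $6$ for the derivative of $t^q/q$ on $[0,6]$, we get
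$$\phi(d_{m+1})+\frac1{s_{j+1}}\langle g_n-g_j,J_qd_{m+1}\rangle\le\phi(d_m)+\frac{72\theta^2}{s_{j+1}}.$$
Sum over the $s_j$ values of $m$ and multiply by $s_{j+1}/s_j=\theta$. The result is
$$\langle g_n-g_j,\Psi_j(x_n)\rangle\le25\theta+72\theta^2\le1.$$
Now sum over $j$ and interchange the order of summation:
$$\sum_{k=k_0+1}^n\Big\langle\Delta_k,\sum_{j=k_0}^{k-1}\Psi_j(x_n)\Big\rangle\le n.$$
By (4.13) and (4.14), the inner sum is within $3\omega+\|J_qp_k\|\le3$ of $h_{k-1}$. Since $\|\Delta_k\|\le3$, this proves (4.15).

*Step 3. The effect of the feedback.* We show that there is $K_1$, depending only on $X$ and $q$, such that
$$\langle\Delta_k,e_{k-1}\rangle+\frac{|e_k|_*^2-|e_{k-1}|_*^2}{4\beta}\le K_1,\quad k_0<k\le n.\tag{4.16}$$
Write $e=e_{k-1}$ and $f=e_k-e_{k-1}$. By (2.2), (4.12) and (4.14),
$$|f|_*\le\|f\|\le M_1:=3L+3\nu,\qquad\langle w_k,f\rangle\le3L+1-\nu\|p_k\|^q.$$

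The norm $|\cdot|_*$ is uniformly smooth. So there is $M_2$, depending only on this norm and $M_1$, such that
$$|e+f|_*+|e-f|_*\le2|e|_*+1\quad\text{if }|e|_*\ge M_2.$$
If $|e|_*<M_2$, the left side of (4.16) is at most $3\Lambda M_2+(M_1+M_2)^2$.

Suppose that $|e|_*\ge M_2$. By (4.7), $|e-f|_*\ge|e|_*-\langle w_k,f\rangle$. Hence
$$|e+f|_*-|e|_*\le\beta-\nu\|p_k\|^q,$$
and therefore
$$|e+f|_*^2-|e|_*^2\le2|e|_*\big(\beta-\nu\|p_k\|^q\big)+M_1^2.$$
By (4.3) and (4.7), we also have $\langle\Delta_k,e\rangle\le(\Lambda\|p_k\|-1)|e|_*$.

Put $t=\Lambda\|p_k\|$. Since $\Lambda^2\|p_k\|^q\ge t^q$, the left side of (4.16) is at most
$$|e|_*\big(t-\tfrac12-2t^q\big)+M_1^2.$$
The bracket is nonpositive. This is clear for $t\le1/2$, and for $t\ge1/2$ it follows from $2t^{q-1}\ge1$. Thus (4.16) holds.

*Step 4. Conclusion.* Since $e_{k_0}=J_qg_{k_0}$ and $2q-2\le q$, summing (4.16) gives
$$\sum_{k=k_0+1}^n\langle\Delta_k,e_{k-1}\rangle\le K_1n+1+\|g_{k_0}\|^q.$$
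Recall that $J_qg_{k-1}=e_{k-1}+\nu h_{k-1}$. By (2.1) and (4.15),
$$\begin{aligned}\phi(g_n)&\le\phi(g_{k_0})+\sum_{k=k_0+1}^n\langle\Delta_k,J_qg_{k-1}\rangle+9Ln\\&\le2\|g_{k_0}\|^q+1+(K_1+10\nu+9L)n.\end{aligned}$$
Together with (4.10) and Lemma 4.1(iii), this yields $\|x_n-Sx_n\|\le K_2(\gamma+n^{1/q})$, with $K_2$ depending only on $X$ and $q$. Now (4.6) and $1=b^2\varepsilon$ give (4.8). For (4.9), take $N=\lceil D/\varepsilon\rceil$. □

**Corollary 4.1** *Let $X$ be 2-uniformly smooth, and let $C$ be a closed convex sunny nonexpansive retract of $X$ with $\operatorname{diam}C\le D$. For $i=1,2$, let $B_i:C\to X$ be $\alpha_i$-inverse-strongly accretive with defect $\eta_i$, and let $0<\mu_i\le\alpha_i/\kappa^2$. Let $\widetilde G:C\to C$ satisfy $\|\widetilde Gx-Gx\|\le\delta$ on $C$, and assume that*
$$\varepsilon:=\mu_1\eta_1+\mu_2\eta_2+2\delta>0.$$
*Then $N\ge2$ evaluations of $\widetilde G$ suffice to find $\bar x\in C$ with*
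$$\|\bar x-G\bar x\|\le K\big(D/N+\varepsilon\sqrt{\log N}\big),$$
*where $K$ depends only on $X$.*

*Proof* By (2.3),
$$\|(I-\mu_iB_i)x-(I-\mu_iB_i)y\|^2\le\|x-y\|^2+2\mu_i\eta_i\|x-y\|.$$
Thus $I-\mu_iB_i$ is $\mu_i\eta_i$-nonexpansive, and $S=\widetilde G\Pi_C$ is $\varepsilon$-nonexpansive on $X$. Let $x$ be given by Theorem 4.2, and put $\bar x=\Pi_Cx$. Then
$$\|\bar x-G\bar x\|\le\|\Pi_Cx-\Pi_CSx\|+\delta\le\|x-Sx\|+\delta.\qquad\square$$

We next consider the narrower situation in which only the evaluation is inexact. Let $C$ be closed and convex with $\operatorname{diam}C\le D$, and let $T:C\to C$ now denote an unknown nonexpansive mapping. A *$\delta$-oracle* for $T$ is a mapping $\widetilde T:C\to C$ with $\|\widetilde Tx-Tx\|\le\delta$ for all $x\in C$. An *$N$-query algorithm* knows $C$ and $\delta$, evaluates $\widetilde T$ at no more than $N$ adaptively chosen points of $C$, and returns a point of $C$. Its other computations are unrestricted.

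Suppose that $X$ is superreflexive, with $|\cdot|$ and $\Lambda$ as above. Fix $\eta>0$ and $x_0\in C$. Choose $t\in(0,1)$, an integer $M\ge1$ and $\zeta>0$ with
$$tD+2(1-t)^MD+2\zeta/t\le\eta.$$
Put $\psi(y)=|y-x_0|^2$, and let $c>0$ be given by Lemma 2.2 for $r=\Lambda D$ and this $\zeta$. At each moment, let $\mathcal T$ be the convex set of nonexpansive self-mappings of $C$ that agree to within $\delta$ with all answers received so far.

**Algorithm 4.2** Run Search$(0)$, where Search$(i)$ queries $x_i$ and then repeats the following steps.

1. Form the convex set
$$\mathcal K_i=\{Ux_i:\ U\in\mathcal T,\ \|Ux_j-y_j\|\le\zeta\text{ for all }j<i\},$$
which may be empty. If it is empty, return failure.
2. If $i=M$, stop the whole procedure and output $x_M$.
3. Choose $y_i\in\mathcal K_i$ with $\psi(y_i)\le\inf_{\mathcal K_i}\psi+c$. Put $x_{i+1}=tx_0+(1-t)y_i$ and call Search$(i+1)$.

**Theorem 4.3** *Let $X$ be superreflexive, let $C\subset X$ be closed and convex with $\operatorname{diam}C\le D$, and let $\eta>0$. For every nonexpansive $T:C\to C$ and every $\delta$-oracle for $T$, Algorithm* 4.2 *returns $x$ with*
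$$\|x-Tx\|\le2\delta+\eta.$$
*It makes at most $\sum_{i=0}^M(1+\Lambda^2D^2/c)^i$ queries.*

*Proof* Suppose that a call to Search$(i+1)$ fails. Then the new set $\mathcal K_i$ is contained in the old one and has no point within $\zeta$ of $y_i$. Let $m$ be the infimum of $\psi$ on the old set. For $y$ in the new set,
$$m\le\psi\Big(\frac{y+y_i}2\Big)\le\frac{\psi(y)+m+c}2-c,$$
so $\psi(y)\ge m+c$. Since $0\le\psi\le\Lambda^2D^2$ on $C$, each call makes at most $1+\Lambda^2D^2/c$ direct subcalls. This proves the bound on the number of queries.

Search$(0)$ cannot fail, because $T\in\mathcal T$. Hence the procedure outputs some $x_M$. At that moment there is $U\in\mathcal T$ with $\|Ux_j-y_j\|\le\zeta$ for all $j<M$. Let $z\in C$ solve $z=tx_0+(1-t)Uz$. Then
$$\|z-Uz\|\le tD,\qquad\|x_M-z\|\le(1-t)^MD+\zeta/t.$$
Thus $\|x_M-Ux_M\|\le\eta$. Since $x_M$ has been queried, $\|Ux_M-Tx_M\|\le2\delta$. □

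## 5 Lower bounds

We first show that (4.9) is sharp.

**Theorem 5.1** *Let $X=L_p[0,1]$ with $1<p<\infty$, or $X=\ell_p$ with $1<p\le2$, and put $q=\min\{p,2\}$. There are $c_p,K_p>0$ with the following property. Whenever $D\ge K_p\varepsilon>0$, there is an $\varepsilon$-nonexpansive and $K_p$-Lipschitz mapping $S:X\to X$ that leaves a closed ball of diameter at most $D$ invariant and satisfies*
$$\|x-Sx\|\ge c_p\,\varepsilon\big(\log(D/\varepsilon)\big)^{1/q},\quad\forall x\in X.$$

*Proof* Fix $n\ge1$. All constants below depend only on $p$. We need linear contractions $E_1,\dots,E_n$ on $X$, and uniformly bounded projections $P_k$ onto infinite-dimensional subspaces $Y_k\subset\ker E_k$, such that
$$P_k(I-E_j)=\delta_{jk}P_k,\qquad\|z\|\ge c_0\Big(\sum_{k=1}^n\|P_kz\|^q\Big)^{1/q}.\tag{5.1}$$

If $p\le2$, write $X$ as the $\ell_p$-sum of $n$ copies $Y_k$ of itself. Let $P_k$ be the coordinate projections and let $E_k=I-P_k$.

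If $p>2$, identify $X$ with $L_p([0,1]^n)$, and let $E_k$ integrate out the $k$th variable. Let $Y_k$ be the closed span of a sequence of independent standard Gaussian functions of that variable, and let $P_k$ be the $L_2$-orthogonal projection onto $Y_k$. On $Y_k$ the $L_p$ norm is a fixed multiple of the $L_2$ norm. Since $\|\cdot\|_2\le\|\cdot\|_p$, the $P_k$ are uniformly bounded, and Bessel's inequality gives the inequality in (5.1). The identity in (5.1) holds because $E_j$ is self-adjoint on $L_2$, annihilates $Y_j$, and fixes $Y_k$ for $k\ne j$.

In either case, all $Y_k$ are isometric to one fixed space. Lemma 2.3 therefore gives mappings $R_k:Y_k\to Y_k$ with a common Lipschitz constant. The mappings $F_k=R_kP_k-P_k$ take values in $Y_k$, are bounded by $2$, and have a common Lipschitz constant $M_0$. Put $r_k=2^{k+1}$ and
$$S_0x=x-\sum_{k=1}^n\Big(\frac{x-E_kx}{r_k}+F_k\Big(\frac x{r_k}\Big)\Big).$$
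By (5.1),
$$P_k(x-S_0x)=R_k(P_kx/r_k).\tag{5.2}$$

Let $d=x-y\ne0$, and put $f_k=r_k\big(F_k(x/r_k)-F_k(y/r_k)\big)$. Then $\|f_k\|\le\min\{4r_k,M_0\|d\|\}$, and
$$S_0x-S_0y=\Big(1-\sum_k\frac2{r_k}\Big)d+\sum_k\frac2{r_k}\cdot\frac{d-f_k+E_kd}2$$
is a convex combination. Since $E_kd=E_k(d+f_k)$,
$$\Big\|\frac{d-f_k+E_kd}2\Big\|\le\frac{\|d-f_k\|+\|d+f_k\|}2\le\|d\|+\|d\|\,\rho\Big(\frac{\|f_k\|}{\|d\|}\Big).$$
Using $\rho(\tau)\le\min\{\tau,c\tau^q\}$, we obtain
$$\|S_0x-S_0y\|\le\|d\|+\sum_k\min\Big\{\frac{2M_0\|d\|}{r_k},\ 32c\Big(\frac{r_k}{\|d\|}\Big)^{q-1}\Big\}.$$
The last sum is at most $M_0\|d\|$. Splitting it at $r_k=\|d\|$ shows that it is also at most
$$\varepsilon_0:=4M_0+\frac{32c}{1-2^{1-q}}.$$
Thus $S_0$ is $(1+M_0)$-Lipschitz and $\varepsilon_0$-nonexpansive, with constants independent of $n$.

Put $t=1/(4r_n)$ and $S=(1-t)S_0$. Then $S$ has the same two properties. Since $\|S_0(0)\|\le n$, it leaves invariant the ball of radius $(n+\varepsilon_0)/t$ about $0$. By (5.2),
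$$P_k(x-Sx)=tP_kx+(1-t)R_k(P_kx/r_k).$$
If $\|P_kx\|\ge r_k$, the two terms point in the same direction, and the norm is at least $1-t$. Otherwise the norm is at least $1-t-tr_k$. In both cases it is at least $1/2$, so (5.1) gives
$$\|x-Sx\|\ge\tfrac12c_0n^{1/q},\quad\forall x\in X.$$

Finally, rescale by $\varepsilon/\varepsilon_0$ and take the largest $n$ with $2^{n+4}(n+\varepsilon_0)\varepsilon/\varepsilon_0\le D$. When $D/\varepsilon$ is large, this $n$ is at least a constant multiple of $\log(D/\varepsilon)$. □

**Remark 5.1** The example is itself a system of the form (1.1). Take $X=\ell_2$, so that $\kappa^2=1/2$, and let $C$ be the invariant ball. Put $B_1=I-S$, $B_2=0$ and $\mu_1=\mu_2=1$. Then $G=S$ on $C$, and
$$\begin{aligned}\langle B_1x-B_1y,x-y\rangle-\tfrac12\|B_1x-B_1y\|^2&=\tfrac12\big(\|x-y\|^2-\|Sx-Sy\|^2\big)\\&\ge-\tfrac12(1+K_p)\varepsilon\|x-y\|.\end{aligned}$$
So $B_1$ is $\frac12$-inverse-strongly accretive with defect $O(\varepsilon)$. Taking $N=\lceil D/\varepsilon\rceil$ shows that the factor $\sqrt{\log N}$ multiplying the defects in Corollary 4.1 cannot be replaced by $o(\sqrt{\log N})$.

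Our last theorem shows that Theorem 4.1 is sharp, and that Theorem 4.3 fails in general Banach spaces.

**Theorem 5.2** *Let $D>16\delta>0$ and put*
$$r_*=\frac\delta4\log_2\frac D{16\delta}.$$
*There is a closed convex set $C$ in the space $\mathcal C[0,1]$ of continuous functions, with $\operatorname{diam}C\le D$, such that the following hold.*

(i) *Some $2\delta$-nonexpansive mapping $S:C\to C$ has minimal displacement at least $r_*$.*

(ii) *For every $N$ and every deterministic $N$-query algorithm, there are a nonexpansive $T:C\to C$ with a fixed point and a $\delta$-oracle for $T$ on which the output satisfies $\|x-Tx\|\ge r_*$. For a randomized algorithm, the same holds with probability at least $1/2$.*

*Proof* The set $C$ will consist of probability distributions on labeled trees.

*Step 1. The trees.* Let $\Sigma_0=\{*\}$, with label $a(*)=-\infty$. Given the metric space $(\Sigma_j,d)$, let $\mathcal P_j$ be the set of finitely supported probability measures on it, with the Kantorovich distance
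$$W(x,y)=\sup\Big\{\int f\,\mathrm dx-\int f\,\mathrm dy:\ f\text{ is 1-Lipschitz}\Big\}.$$
Let $\Sigma_{j+1}$ consist of the pairs $\sigma=(a,x)$, where $x\in\mathcal P_j$ and $a\in\mathbb Z$ exceeds the label of every point in the support of $x$. The label of $\sigma$ is $a(\sigma)=a$, and
$$d\big((a,x),(a',x')\big)=\mathbf 1_{a\ne a'}+W(x,x').$$
By induction, $\Sigma_j$ and $\mathcal P_j$ are separable and have diameter at most $j$. We write $[\sigma]$ for the unit mass at $\sigma$, and use the subscript $\#$ for image measures.

Define the truncation $\pi:\Sigma_{j+1}\to\Sigma_j$ by $\pi=*$ on $\Sigma_1$, and by $\pi(a,x)=(a,\pi_\#x)$ otherwise. For $c\in\mathbb Z$, define $\lambda_c:\Sigma_j\to\Sigma_j$ by
$$\lambda_c(*)=*,\qquad\lambda_c(a,x)=\big(\min\{a,c\},(\lambda_{c-1})_\#x\big).$$
By induction, these mappings are well defined and 1-Lipschitz, and $\lambda_c\sigma=\sigma$ whenever $a(\sigma)\le c$.

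*Step 2. A displacement estimate.* Let $H=2^m$ with $m\ge1$. We claim that
$$W(x,[\pi\tau])\ge m/2\quad\text{for every }\tau=(a,x)\in\Sigma_{H+1}.\tag{5.3}$$
Define pseudometrics $d_i$ on $\bigcup_{j\ge i}\Sigma_j$ by
$$d_1(\sigma,\sigma')=\mathbf 1_{a(\sigma)\ne a(\sigma')},\qquad d_{i+1}\big((a,y),(a',y')\big)=W_i(y,y'),$$
where $W_i$ is the Kantorovich pseudometric of $d_i$. Let $\mathcal L_i$ be the set of functions that are 1-Lipschitz for $d_i$, and put $Qf(a,y)=\int f\,\mathrm dy$. By definition, $Q\mathcal L_i\subset\mathcal L_{i+1}$.

If $d\ge d_1+\dots+d_j$ on $\Sigma_j$, then adding test functions gives $W\ge W_1+\dots+W_j$ on $\mathcal P_j$. This in turn gives the first inequality for $j+1$, so both hold for all $j$. Another induction gives $d_i(\sigma,\pi\sigma)=0$ for $\sigma\in\Sigma_{j+1}$ and $i\le j$. Hence
$$W(x,[\pi\tau])\ge\sum_{i=1}^Ht_i,\qquad t_i:=W_i(x,[\tau]).\tag{5.4}$$

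For $f\in\mathcal L_i$ with $i\le H$, we have $Qf(\tau)-f(\tau)\le t_i$. Let $1\le k\le H/2$ and take $f=d_{k+1}(\cdot,\tau)$. Applying this inequality to $f,Qf,\dots,Q^{k-1}f$ and adding, we get
$$Q^kf(\tau)\le t_{k+1}+\dots+t_{2k}.\tag{5.5}$$

Let $\mu\in\mathcal P_{H+1-k}$ be the measure with $Q^kg(\tau)=\int g\,\mathrm d\mu$ for all $g$. Fix $\sigma$ in its support, and let $\chi\in\mathcal L_1$ be the indicator of $\{\sigma':a(\sigma')\ge a(\sigma)\}$. Labels decrease strictly down a tree, so $Q^k\chi(\sigma)=0$. Since $Q^k\chi\in\mathcal L_{k+1}$,
$$f(\sigma)\ge Q^k\chi(\tau)-Q^k\chi(\sigma)=\mu\{\sigma':a(\sigma')\ge a(\sigma)\}.$$
Integrate with respect to $\mu$. By symmetry, the right side has integral at least $1/2$. Thus (5.5) gives
$$t_{k+1}+\dots+t_{2k}\ge1/2.$$
Summing over $k=1,2,4,\dots,H/2$ and using (5.4) proves (5.3).

*Step 3. The mappings.* For $c\in\mathbb Z$, define a nonexpansive mapping $T_c:\mathcal P_H\to\mathcal P_H$ by
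$$T_cx=\big[\big(c+1,(\lambda_c\pi)_\#x\big)\big].$$
It fixes the unit mass at the unbranched tree with labels $c+1,c,\dots,c+2-H$.

Suppose that all labels in the support of $x$ are at most $\min\{c,c'\}$. Then $T_cx=[\pi(c+1,x)]$, and likewise for $c'$. Therefore
$$W(T_cx,T_{c'}x)\le1,\qquad W(x,T_cx)\ge m/2.\tag{5.6}$$

The distance $W$ comes from a norm on the finitely supported signed measures of total mass zero, and this normed space is separable. By the Banach–Mazur theorem, we may identify $\mathcal P_H$ affinely and isometrically with a convex subset of $\mathcal C[0,1]$. Let $C$ be its closure, and extend each $T_c$ to $C$ by continuity.

Fix a dense sequence in $\mathcal P_H$. For $x\in C$, let $x'$ be its first term with $\|x-x'\|<1$, let $c(x)$ be the largest label in the support of $x'$, and put $Sx=T_{c(x)}x'$. By (5.6), for all $c\ge c(x)$,
$$\|Sx-T_cx\|\le2,\qquad\|x-T_cx\|\ge m/2-2,\qquad\|x-Sx\|\ge m/2-2.\tag{5.7}$$
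Taking $c\ge\max\{c(x),c(y)\}$ shows that $S$ is $4$-nonexpansive.

*Step 4. The adversary.* By (5.7), the mapping $\widetilde T_c$ that equals $S$ where $c(x)\le c$, and equals $T_c$ elsewhere, is a $2$-oracle for $T_c$.

Run a given $N$-query algorithm with the answers $Sx$. Choose $c$ at least as large as $c(x)$ for all queried points and for the output. The run with the oracle $\widetilde T_c$ is then identical, and its output has residual at least $m/2-2$ for $T_c$.

For a randomized algorithm, the largest of these values $c(x)$ is a finite random variable. Choose $c$ to bound it with probability at least $1/2$.

Finally, take $m=\lfloor\log_2(D/\delta)\rfloor+1$ and rescale by $\delta/2$. The diameter becomes at most $2^{m-1}\delta\le D$, and the lower bound becomes $\delta(m-4)/4\ge r_*$. □

**Remark 5.2** Two questions are not settled here. First, Theorem 4.2 evaluates $S$ outside $C$, so it requires a mapping defined on the whole space or a nonexpansive retraction onto $C$. For self-mappings of other convex sets we have proved only the bound of Theorem 4.1. Second, Theorem 5.1 concerns $\varepsilon$-nonexpansive mappings, not $\delta$-oracles. For $\delta$-oracles in $q$-uniformly smooth spaces, we have not determined how many evaluations are needed to reach a residual $O(\delta)$.

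## References

1. Ceng, LC, Wang, CY, Yao, JC: Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math. Methods Oper. Res. **67**, 375-390 (2008)
2. Yao, Y, Liou, YC, Kang, SM, Yu, YL: Algorithms with strong convergence for a system of nonlinear variational inequalities in Banach spaces. Nonlinear Anal. **74**, 6024-6034 (2011)
3. Latif, A, Al-Mazrooei, AE, Bin Dehaish, BA, Yao, JC: Hybrid viscosity approximation methods for general systems of variational inequalities in Banach spaces. Fixed Point Theory Appl. **2013**, 258 (2013)
4. Klee, V: Stability of the fixed-point property. Colloq. Math. **8**, 43-46 (1961)
5. Phu, HX, Truong, TV: Invariant property of roughly contractive mappings. Vietnam J. Math. **28**, 275-290 (2000)
6. Lee, J: Optimal oracle complexity of dual Halpern iteration in normed spaces. arXiv:2610.26484 (2026)
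7. Allen-Zhu, Z: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: Advances in Neural Information Processing Systems, vol. 31 (2018)
8. Gordin, MI: The central limit theorem for stationary processes. Dokl. Akad. Nauk SSSR **188**, 739-741 (1969)
9. Benyamini, Y, Sternfeld, Y: Spheres in infinite-dimensional normed spaces are Lipschitz contractible. Proc. Am. Math. Soc. **88**, 439-445 (1983)
10. Bravo, M, Cominetti, R: Sharp convergence rates for averaged nonexpansive maps. Isr. J. Math. **227**, 163-188 (2018)
11. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127-1138 (1991)
12. Enflo, P: Banach spaces which can be given an equivalent uniformly convex norm. Isr. J. Math. **13**, 281-288 (1972)
13. McShane, EJ: Extension of range of functions. Bull. Am. Math. Soc. **40**, 837-842 (1934)
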